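# On a Short Proof of Helbig's Parametrization of the Efficient Outcomes in Bicriterion Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bicriterion problems in which both objectives attain their minima and the outcome set plus $\mathbb R^2_+$ is closed. Helbig proved that the set of efficient outcomes is then connected if and only if a certain scalarization maps a line segment continuously and bijectively onto it. We give a short self-contained proof, which applies the intermediate value theorem to one linear functional. In the connected case, the proof shows that this mapping is an isometry for a weighted $\ell_1$-norm. Helbig's error estimates follow without his orthogonality assumption. One of them is misprinted in his paper, and we prove the corrected form.

**Key words.** Bicriterion vector optimization, scalarization, connectedness, approximation of the efficient outcomes.

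## 1. Motivation and Statement of the Problem

Consider the minimization of $f=(f_1,f_2):\mathbb R^n\to\mathbb R^2$ over a non-empty set $Z\subseteq\mathbb R^n$, with $\mathbb R^2$ ordered componentwise. A point $v\in Z$ is *efficient* if every $x\in Z$ with $f(x)\le f(v)$ satisfies $f(x)=f(v)$. We write $E$ for the set of efficient points and $N:=f(E)$ for the set of efficient outcomes. Thus $E=\{x\in Z\mid f(x)\in N\}$. The following assumptions will be used:

$$
\left.\begin{array}{ll}
\text{(a)} & N\text{ is connected},\\
\text{(b)} & f_1\text{ and }f_2\text{ attain their minima on }Z,\\
\text{(c)} & f(Z)+\mathbb R^2_+\text{ is closed}.
\end{array}\right\}\tag{1}
$$

Under (1)(b) and (c), the main theorem of Helbig ([6] Theorem 3.2) says that (1)(a) holds exactly when the scalarization (3) below parametrizes $N$ continuously and bijectively by a segment. From this he obtains, in the connected case, error bounds for finite samples of $N$. His proof rests on five auxiliary results whose proofs are given elsewhere. They include the solvability of the scalar problems, a second minimization over their optimal sets, and the Lipschitz continuity of their minimal value. He then assumes that a scalar problem has two optimal outcomes and constructs a separation of $N$ into two closed sets.

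Our aim is a direct proof (Theorem 3.1). One linear functional $\ell$ maps both the segment and $N$ isometrically into the same interval, and connectedness of $N$ forces the two images to coincide. Solvability of the scalar problems, uniqueness of their outcomes, bijectivity, and continuity in both directions all follow from this one step. Nothing is quoted except elementary facts about $\mathbb R$ and the Cauchy–Schwarz inequality.

The two observations in Section 2 are not new. Lemma 2.1 is the basic argument for the scalarization of Pascoletti and Serafini [8]. It occurs in the proof of ([6] Theorem 3.1) and in Eichfelder ([3] Chapter 2), who also restricts the parameters to a segment. The segment between the individual minima is likewise used by Das and Dennis [2]. Lemma 2.2, without weights, is given by Emmerich ([4] Theorem 3) for finite sets, and by Emmerich, Nezhadmoghaddam and Falcón Cardona ([5] Corollary 1) for fronts that are assumed to be continuous monotone curves. The coordinate $\ell$ is essentially the one in Minty's parametrization of monotone sets [7], see also Alberti and Ambrosio [1]. Our contribution is to combine these observations with the intermediate value theorem, so that the separation argument and the stability theory in [6] become unnecessary.

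Section 4 derives the error bounds under assumption (1). The second family of bounds in [6] is printed with a superfluous factor, and Example 5.1 shows that it is false in that form. We prove the corrected version, which agrees with the numerical table in [6].

We first construct the end points of the segment.

**LEMMA 1.1.** *Assume (1)(b) and (c). There are $a,b\in N$ with $a_1=\min_Z f_1$ and $b_2=\min_Z f_2$. Every $y\in N$ satisfies*

$$a_1\le y_1\le b_1,\qquad b_2\le y_2\le a_2. \tag{2}$$

*Proof.* Put $a_1:=\min_Z f_1$. The set $\{s\in\mathbb R\mid (a_1,s)\in f(Z)+\mathbb R^2_+\}$ is non-empty and bounded below by (b), and closed by (c). Let $a_2$ be its least element. Then some $x\in Z$ has $f(x)\le a$. Every such $x$ has $f_1(x)=a_1$, hence $f_2(x)\ge a_2$, hence $f(x)=a$. So $a\in N$.

If $y\in N$, then $y_1\ge a_1$. Also $y_2\le a_2$, since otherwise $a\le y$ and $a\ne y$. Interchanging the objectives gives $b$ and the other two inequalities. □

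The points $a$ and $b$ are the two lexicographic minima of $f(Z)$, as in [6]. We denote the segment joining them by $S$. The case $a=b$ is allowed.

## 2. The Scalarization and a Linear Functional

Fix $q=(q_1,q_2)$ with $q_1,q_2>0$. For $p\in S$ consider the problem

$$OP(p):\qquad \min_{x\in Z}\ \max\left\{\frac{f_1(x)-p_1}{q_1},\ \frac{f_2(x)-p_2}{q_2}\right\}. \tag{3}$$

Let $M(p)$ be its infimum and $P(p)$ its set of minimizers, which is not assumed to be non-empty. On $\mathbb R^2$ define a linear functional and a norm by

$$\ell(z):=\frac{z_1}{q_1}-\frac{z_2}{q_2},\qquad |z|_q:=\frac{|z_1|}{q_1}+\frac{|z_2|}{q_2}.$$

The kernel of $\ell$ is $\mathbb Rq$.

**LEMMA 2.1.** *Let $p\in S$ and $y\in N$ with $\ell(p)=\ell(y)$. Then*

$$P(p)=\{x\in Z\mid f(x)=y\}\qquad\text{and}\qquad y=p+M(p)q.$$

*Proof.* Write $y=p+tq$. The objective of (3) is at most $t$ at $x\in Z$ if and only if $f(x)\le y$. By efficiency this means $f(x)=y$. Such points $x$ exist, and the objective equals $t$ at each of them. So they are exactly the minimizers, and $M(p)=t$. □

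**LEMMA 2.2.** *If $y,y'$ both lie in $N$, or both lie in $S$, then $|y-y'|_q=|\ell(y)-\ell(y')|$.*

*Proof.* Put $z:=y-y'$. It suffices to show $z_1z_2\le0$. In $N$ this holds because neither point dominates the other. In $S$ it holds because $z$ is a multiple of $b-a$, and $a,b\in N$. □

## 3. Parametrization of the Efficient Outcomes

The following theorem contains Theorems 3.1 and 3.2 and Corollaries 3.3 and 3.4 of [6]. Equation (4) is an addition to them.

**THEOREM 3.1.** *Assume (1)(b) and (c).*

*(i) For each $v\in E$ there is exactly one $p\in S$ with $f(v)=p+M(p)q$, and $v\in P(p)$ for this $p$.*

*(ii) The set $N$ is connected if and only if $A:p\mapsto f(P(p))$ is single-valued and a continuous bijection of $S$ onto $N$. In this case $A(p)=p+M(p)q$, $E=\bigcup_{p\in S}P(p)$, and*

$$|A(p)-A(p')|_q=|p-p'|_q\qquad\text{for all }p,p'\in S. \tag{4}$$

*In particular, $A$ is then a homeomorphism.*

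*Proof.* By (2) and the linearity of $\ell$,

$$\ell(N)\subseteq[\ell(a),\ell(b)]=\ell(S). \tag{5}$$

(i) By (5), some $p\in S$ has $\ell(p)=\ell(f(v))$, and Lemma 2.1 shows that it has the stated properties. It is unique because $f(v)=p+M(p)q$ determines $\ell(p)$, and $\ell$ is injective on $S$ by Lemma 2.2.

(ii) "⇒": The set $\ell(N)$ is an interval containing $\ell(a)$ and $\ell(b)$, so equality holds in (5). By Lemma 2.2, $\ell$ maps both $S$ and $N$ isometrically onto this interval. Sending $p\in S$ to the point $y\in N$ with $\ell(y)=\ell(p)$ is therefore an isometry of $S$ onto $N$ for $|\cdot|_q$.

By Lemma 2.1, this isometry is $A$, we have $A(p)=p+M(p)q$, and $P(p)=\{x\in Z\mid f(x)=A(p)\}$. The union of these sets is $\{x\in Z\mid f(x)\in N\}=E$.

"⇐": A continuous image of a segment is connected. □

## 4. Estimates for the Approximation

As in [6], put $L:=\max\{1/q_1,1/q_2\}$.

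**THEOREM 4.1.** *Assume (1). For $p,p'\in S$, $v\in P(p)$ and $v'\in P(p')$,*

$$\|f(v)-f(v')\|_2\le L\|q\|_2\,\|p-p'\|_2. \tag{6}$$

*Proof.* We have $\|z\|_2\le\max\{q_1,q_2\}\,|z|_q$ for all $z\in\mathbb R^2$. Hence (4) and the Cauchy–Schwarz inequality give

$$\|f(v)-f(v')\|_2\le\max\{q_1,q_2\}\,|p-p'|_q\le\max\{q_1,q_2\}\,\frac{\|q\|_2}{q_1q_2}\,\|p-p'\|_2.$$

Finally, $\max\{q_1,q_2\}/(q_1q_2)=L$. □

Now let $m\ge2$, and let $a=p^1,p^2,\dots,p^m=b$ be points of $S$ in their natural order. Put $\Delta_m:=\max_j\|p^{j+1}-p^j\|_2$. Under (1), Theorem 3.1 allows us to choose $v^j\in P(p^j)$ for each $j$, and every such choice is efficient.

**COROLLARY 4.2.** *Assume (1). Then*

$$\sup_{v\in E}\ \min_{1\le j\le m}\|f(v)-f(v^j)\|_2\le\tfrac12L\|q\|_2\,\Delta_m. \tag{7}$$

*If the points $p^j$ are equidistant and $\varepsilon>0$, the left-hand side is at most $\varepsilon$ whenever*

$$m\ge1+\frac{L\|q\|_2\,\|b-a\|_2}{2\varepsilon}. \tag{8}$$

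*Proof.* Each $v\in E$ lies in $P(p)$ for some $p\in S$, and $p$ is within distance $\Delta_m/2$ of some $p^j$. Apply (6). For equidistant points, $\Delta_m=\|b-a\|_2/(m-1)$. □

If $a=b$, then $N=\{a\}$ by (2), and one point suffices.

**REMARK.** Theorem 4.1 and Corollaries 4.2 and 4.3 of [6] assume in addition that $\langle q,b-a\rangle=0$. Each of them has two versions.

Version (a) is (6), (7) or (8) with the larger constant $\sqrt{1+L^2\|q\|_2^2}$ in place of $L\|q\|_2$, so it follows at once. (In formula (23)(a) of [6] we read the constant as that of (20)(a), from which it is derived.)

For version (b), suppose $\langle q,b-a\rangle=0$. A difference $d$ of two points of $S$ then has the form $d=s(q_2,-q_1)$. Put $r:=\max\{q_1/q_2,\,q_2/q_1\}$. Then

$$\|d\|_2=|s|\,\|q\|_2,\qquad \max_k|d_k|/q_k=|s|\,r,\qquad L^2\|q\|_2^2=1+r^2,$$

and therefore

$$L\|q\|_2\,\|d\|_2=\sqrt{\|d\|_2^2+\|q\|_2^2\Big(\max_{k=1,2}\frac{|d_k|}{q_k}\Big)^2}. \tag{9}$$

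Insert (9) into (6), (7) and (8), taking for $d$ respectively $p-p'$, the longest of the parallel vectors $p^{j+1}-p^j$, and $b-a$. This gives the three estimates (b) of [6], except that there the second term under the root carries an extra factor $L^2$. Thus the printed estimates follow from ours when $L\ge1$. For $L<1$ they can fail, as the next example shows.

## 5. Two Examples

**EXAMPLE 5.1.** Let $f$ be the identity on $\mathbb R^2$, let $0<\delta<\frac12$, and let $q=(\lambda,\lambda)$ with $\lambda>0$. Let $Z$ be the polygonal path from $a=(0,1)$ through $c=(\delta,\delta)$ to $b=(1,0)$. Then $N=Z$, assumption (1) holds, $\langle q,b-a\rangle=0$, and $L\|q\|_2=\sqrt2$. For $p=a$ and $p'=(\frac12,\frac12)$ we have $A(p)=a$ and $A(p')=c$, so

$$\|A(p)-A(p')\|_2^2=\delta^2+(1-\delta)^2,\qquad\|p-p'\|_2^2=\tfrac12.$$

Letting $\delta\to0$ shows that the constant in (6) cannot be lowered for these $q$.

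Now take $\delta=\frac14$ and $\lambda=3$. Then $\|A(p)-A(p')\|_2=\sqrt{5/8}$, whereas the printed Theorem 4.1(b) of [6] gives the smaller bound $\sqrt{5/9}$. For $m=2$, the point $c$ has distance $\sqrt{5/8}$ from both sample outcomes $a$ and $b$. This also contradicts the printed Corollary 4.2(b) of [6], and its Corollary 4.3(b) with $\varepsilon=\sqrt{5/9}$.

**EXAMPLE 5.2.** In the numerical example of [6] one has $a=(0,4)$, $b=(5,0)$ and $q=(4,5)$. For equidistant parameters, the right-hand side of (7) is $41/(8(m-1))$.

| | $m=3$ | $m=11$ | $m=51$ |
|---|---|---|---|
| bound (7) | 2.5625 | 0.5125 | 0.1025 |
| tabulated in [6] for (a) | 3.021 | 0.604 | 0.121 |
| tabulated in [6] for (b) | 2.562 | 0.512 | 0.102 |

With the extra factor $L^2$, the first entry of the last row would be $1.677$. The tabulated values thus correspond to (9), which indicates that the factor is a misprint.

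## References

1. G. Alberti and L. Ambrosio (1999), A Geometrical Approach to Monotone Functions in $\mathbb R^n$, *Mathematische Zeitschrift* **230**, 259–316.
2. I. Das and J. E. Dennis (1998), Normal-Boundary Intersection: A New Method for Generating the Pareto Surface in Nonlinear Multicriteria Optimization Problems, *SIAM Journal on Optimization* **8**, 631–657.
3. G. Eichfelder (2008), *Adaptive Scalarization Methods in Multiobjective Optimization*, Springer, Berlin.
4. M. T. M. Emmerich (2026), Exact Dynamic Programming for Solow–Polasky Diversity Subset Selection on Lines and Staircases, arXiv:2604.26929.
5. M. T. M. Emmerich, M. Nezhadmoghaddam and J. G. Falcón Cardona (2026), Exact Uniform L1 Spacing for Solow-Polasky Diversity on Lines and Ordered Pareto Fronts, arXiv:2605.21922.
6. S. Helbig (1994), On a Constructive Approximation of the Efficient Outcomes in Bicriterion Vector Optimization, *Journal of Global Optimization* **5**, 35–48.
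7. G. J. Minty (1962), Monotone (Nonlinear) Operators in Hilbert Space, *Duke Mathematical Journal* **29**, 341–346.
8. A. Pascoletti and P. Serafini (1984), Scalarizing Vector Optimization Problems, *Journal of Optimization Theory and Applications* **42**, 499–524.
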